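# A Golden-Ratio Threshold for Unknown Tails in Heavy-Tailed Bandits with Reactive Breakpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

Genalti, Bhatt, Gatti and Metelli (2025) study $K$-armed bandits whose rewards have centered moments of order $1+\epsilon$ at most $v$ and whose distributions change $\Upsilon$ times in $T$ rounds. They identify the regret rate $(K\Upsilon)^{\epsilon/(1+\epsilon)}(vT)^{1/(1+\epsilon)}$ and ask what happens when $v$ and $\epsilon$ are unknown. We answer this question for *reactive* breakpoints, which may depend on past actions and rewards. Reactivity does not change the rate when the parameters are known. When they are unknown, we prove a new lower bound and match it within a factor $O(\log^3T)$, for every $K$, $\Upsilon$ and set of candidate exponents. For fixed $K$ and $T^{1/3}\le\Upsilon\le T^{1-\Omega(1)}$, the known-parameter rate survives exactly when $1+\epsilon$ is at most the golden ratio. With unknown finite variance, $\sqrt{v\Upsilon T}$ becomes $\sqrt v\,\Upsilon^{3/7}T^{4/7}$. The lower bound rests on a changing instance whose observations have exactly the law of a stationary instance with a much smaller moment.

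## 1 Introduction

A multi-armed bandit (MAB) asks a learner to choose repeatedly among $K$ arms while seeing only the reward of the chosen one. The classical theory takes rewards to be light-tailed and stationary. Financial data violate both assumptions. This led Genalti et al. [5] to the *heavy-tailed piecewise-stationary* (HTPS) bandit, which combines the moment condition of [3] with abrupt changes. They prove a regret lower bound of order

$$(K\Upsilon)^{\frac{\epsilon}{1+\epsilon}}(vT)^{\frac1{1+\epsilon}},\tag{1}$$

and nearly attain it, under detectability assumptions, with a Catoni-style change detector. That detector is built from $v$ and $\epsilon$, and their paper closes by asking about learning without them.

In this work, we determine what can be achieved without these parameters when the environment may respond to the learner. Such responses are natural in trading, where an opportunity can vanish once it has paid off. The breakpoints of [5] are fixed in advance, so our model is larger than theirs. Our algorithm covers both models, whereas the new part of our lower bound uses reactivity.

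Two obstacles were already known: the rate (1), and the price of unknown moments in stationary bandits [6, 7, 8]. We find a third, which arises from their interaction, and show that there is no other. For example, with two arms, $\epsilon=1$ and $\Upsilon=T^{1/3}$, each known obstacle gives $\sqrt v\,T^{2/3}$. The true rate is $\sqrt v\,T^{5/7}$.

The paper proceeds as follows.

- Section 2 defines the setting and gives three conditions that every regret guarantee must satisfy.
- Section 3 collects standard facts on clipping and exponential weights.
- Section 4 gives an algorithm that attains, up to logarithms, any guarantee satisfying the three conditions. It then derives the explicit rates and the threshold.

Appendix A discusses earlier work, and Appendix B contains the proofs.

## 2 Problem Formulation

In this section, we define the instances and the guarantees of interest, and we state the lower bound. Throughout, $K\ge2$, $\Upsilon\ge1$ and $T\ge K\Upsilon$ are integers. We write

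$$p=1+\epsilon\in(1,2],\qquad q=\frac p{p-1}\ge2,\qquad n=\frac T{K\Upsilon}\ge1,\qquad\varphi=\frac{1+\sqrt5}2 .$$

The conjugate of a second exponent $p'$ is $q'$.

### 2.1 Bandit Settings

In round $t$, the environment selects distributions $\boldsymbol\nu_t=(\nu_{t,i})_{i\in[K]}$ with means $\mu_{t,i}$. The learner does not see them. It draws an arm $I_t$ and observes $X_t\sim\nu_{t,I_t}$. Round $t\ge2$ is a *breakpoint* if $\boldsymbol\nu_t\ne\boldsymbol\nu_{t-1}$. An *epoch* is a maximal interval on which $\boldsymbol\nu_t$ is constant.

**Definition 2.1 (Reactive HTPS Bandit).** An instance is a rule that selects $\boldsymbol\nu_t$ from $(I_s,X_s)_{s<t}$ and private random coins. It belongs to $\mathcal B(v,p)$ if, along every history, it has at most $\Upsilon$ breakpoints and

$$\mu_{t,i}\in[0,1],\qquad \mathbb E_{X\sim\nu_{t,i}}|X-\mu_{t,i}|^p\le v\qquad\text{for all }t,i.$$

Worst-case regret is infinite without a bound on the gaps, and we use that bound as the unit of reward. We consider all $v\ge1$. Epochs may be arbitrarily short and changes arbitrarily small.

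### 2.2 Learning Goal

The regret of a policy is $R=\mathbb E\sum_{t=1}^T(\max_i\mu_{t,i}-\mu_{t,I_t})$. A policy that does not know the tails must offer a guarantee for all their possible values.

**Definition 2.2 (Attainable Profile).** Let $\mathcal P\subseteq(1,2]$ be nonempty. A *profile* is a family $\alpha=(\alpha_p)_{p\in\mathcal P}$ of positive numbers. It is *attainable* if a single policy, which may depend on $K,T,\Upsilon$ and $\alpha$, satisfies

$$R\le\alpha_p\,v^{1/p}\,T\qquad\text{on }\mathcal B(v,p),\text{ for all }p\in\mathcal P\text{ and all }v\ge1 .$$

The case $\mathcal P=\{p\}$ means that only $v$ is unknown. The rate (1) corresponds to $\alpha_p=n^{-1/q}$.

### 2.3 Lower Bound

**Definition 2.3 (Admissible Profile).** A profile is *admissible* if, for all $p,p'\in\mathcal P$,

$$n\,\alpha_p^q\ge1,\tag{A1}$$

$$\alpha_p^q\,\alpha_{p'}\ge K/T,\tag{A2}$$

$$n\,\alpha_p\alpha_{p'}\max\Big\{y^{-1},\ (\alpha_p/K)^{1/p'}\,y^{\,p-1-1/p'}\Big\}\ge1\quad\text{whenever }1\le y\le\alpha_p^{1-q}.\tag{A3}$$

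**Theorem 2.4 (Lower Bound for Unknown Tails).** *If $\alpha/100$ is attainable, then $\alpha$ is admissible.*

Condition (A1) is the rate (1). Condition (A2) is a stationary trade-off of the kind studied in [7, 8]. Condition (A3) is new, and it is restrictive even when $p'=p$. In that case the exponent $p-1-1/p$ changes sign at $p=\varphi$, which produces the threshold.

In the construction, a safe arm competes with risky arms that are usually worthless. Occasionally a risky arm becomes *hot*: it is then optimal, because it pays a rare jackpot. Its state is redrawn as soon as it pays one. We tune the transitions so that the learner's observations have exactly the law of a stationary *twin*, in which the risky arms are always bad.

The twin has a small moment, so the learner must explore little. Little exploration produces few jackpots, and hence few breakpoints. Meanwhile, the learner misses the hot periods.

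For instance, take two arms and $p=2$. Let the risky arm be hot a fraction $n^{-2/7}$ of the time, with a jackpot of size $n^{2/7}$ and mean one. Ignore constants. The twin has bounded variance, so a policy with $\alpha_2=n^{-3/7}$ makes at most $n^{-3/7}T$ risky pulls and sees at most $T/n\asymp\Upsilon$ jackpots. On the changing instance, $\sqrt v=n^{1/7}$ and the regret is $n^{-2/7}T=n^{-3/7}\sqrt v\,T$.

## 3 Technical Preliminaries

This section records the two standard tools behind the algorithm.

### 3.1 Clipping

Let $[X]_M$ be the projection of $X$ onto $[-M,M]$. Considering $|X|\le M$ and $|X|>M$ separately gives, for $p\in(1,2]$,

$$c(X,M):=\frac{[X]_M^2}M+(|X|-M)_+=\min\Big\{|X|,\frac{X^2}M\Big\}\le|X|^pM^{1-p}.\tag{2}$$

Clipping moves a mean by at most $\mathbb E(|X|-M)_+$. On $\mathcal B(v,p)$ with $v\ge1$, every reward distribution satisfies

$$\mathbb E|X|^p\le\sigma^p,\qquad\sigma:=2v^{1/p}.$$

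### 3.2 Exponential Weights with Fixed Share

Start from the uniform vector $w_1$. Given $z_t\in(-\infty,2]^K$, the fixed-share update [9] is

$$w_{t+1,i}=\Big(1-\frac1T\Big)\frac{w_{t,i}e^{z_{t,i}}}{\sum_jw_{t,j}e^{z_{t,j}}}+\frac1{KT}.\tag{3}$$

Drop the last term and take logarithms. Since $e^z\le1+z+\frac54z^2$ for $z\le2$, every arm $i$ satisfies

$$z_{t,i}-\langle w_t,z_t\rangle\le\log\frac{w_{t+1,i}}{w_{t,i}}+\frac2T+\frac54\sum_jw_{t,j}z_{t,j}^2.\tag{4}$$

## 4 Regret Minimization with Unknown Tails

In this section, we first define a statistic that measures how much noise the data reveal. We then use it to tune an algorithm, `Scan-Exp3.S`, that matches Theorem 2.4.

### 4.1 The Revealed Scale

Suppose $I_t$ is drawn from a vector $x_t$ with positive entries. Put $u_{t,i}=Kx_{t,i}$, $u_t=u_{t,I_t}$ and $\ell=\lceil3\log_2T\rceil$. A *window* $W$ consists of at least $\ell$ consecutive pulls of one arm; other arms may be pulled in between. Let $X_W^{(\ell)}$ be its $\ell$-th largest absolute reward.

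**Definition 4.1 (Revealed Scale).** For $t\ge0$, let

$$S_t(p)=\max\Bigg\{1,\ \ \Big(\frac1T\sum_{s\le t}|X_s|^p\big(1+u_s^{-1}\big)\Big)^{1/p},\ \ \max_W\frac{X_W^{(\ell)}}{|W|^{1/p}}\Bigg\},$$

where $W$ ranges over the windows completed by round $t$, and an empty maximum is zero.

The second entry measures noise on average over time and arms. The third detects noise concentrated in a single epoch.

**Lemma 4.2 (Properties of the Revealed Scale).**

*(i) On $\mathcal B(v,p)$, we have $\mathbb E S_T(p)\le7\sigma$.*

*(ii) Suppose $(S_t(p')/h)^{p'}\le\psi$ for some $p'\in(1,2]$, $h>0$ and $\psi\in(0,1)$. Then*

$$\sum_{s\le t}\mathbf 1\{|X_s|>h\}/u_s\le T\psi .$$

*Moreover, any $N$ consecutive pulls of one arm up to round $t$ contain at most $(\ell-1)(1+2\psi N)$ rewards of absolute value above $h$.*

### 4.2 `Scan-Exp3.S`

The algorithm keeps a per-round regret budget $b_t$. The budget sets the uniform exploration rate, the clipping levels and the effective size of an optimistic bonus.

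**Algorithm 1 (`Scan-Exp3.S`).** *Input:* $K,T,\Upsilon$ and an admissible profile $\alpha$. Set $\Lambda=4\ell^2$ and let $w_1$ be uniform. In round $t$:

1. Let $b_t$ be the smallest number $2^j$, $j\in\mathbb Z$, strictly above $\inf_{p\in\mathcal P}\alpha_pS_{t-1}(p)$.
2. If $b_t>1/\Lambda$, play uniformly and end the round. Otherwise, call the round *active*.
3. Draw $I_t$ from $x_{t,i}=(1-b_t)w_{t,i}+b_t/K$, and observe $X_t$.
4. Set $M_{t,i}=nb_tu_{t,i}$ and apply (3) with
$$z_{t,i}=\mathbf 1\{I_t=i\}\frac{[X_t]_{M_{t,i}}}{M_{t,i}}+\frac{\Lambda}{Knu_{t,i}}.$$

**Remark 4.3 (Connection to Earlier Algorithms).** The update follows `Exp3.S` and the bonus follows `Exp3.P` [2]. Truncation levels that depend on the sampling probability appear in [10], and the resulting bias is treated in [4, 15]. What we add is the tuning by $S_t$, and an analysis of the bias caused by tails that $S_t$ has not revealed.

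### 4.3 Theoretical Guarantees of `Scan-Exp3.S`

**Theorem 4.4 (Matching Upper Bound).** *There is a universal constant $C$ such that, for every admissible $\alpha$, Algorithm 1 satisfies*

$$R\le C\log^3T\cdot\alpha_p\,v^{1/p}\,T$$

*on $\mathcal B(v,p)$, for all $p\in\mathcal P$ and all $v\ge1$.*

Thus (A1)–(A3) characterize the attainable profiles up to $O(\log^3T)$.

**Known Tails.** Reactivity alone costs at most logarithmic factors.

**Proposition 4.5.** *If $v$ and $p$ are known, Algorithm 1 with the constant budget $b_t=\sigma n^{-1/q}$ has regret $O(\log^2T)\,(K\Upsilon)^{1/q}(vT)^{1/p}$ on $\mathcal B(v,p)$.*

**Unknown Moment Bound.** For a single exponent, the three conditions can be solved explicitly.

**Corollary 4.6.** *Let $\mathcal P=\{p\}$ and define*

$$r=\max\Big\{\Big(\frac KT\Big)^{\frac1{q+1}},\ \min\big\{n^{-\frac1{q+1}},\,r_1\big\}\Big\},\qquad r_1=\begin{cases}\big(K^{1/p}/n\big)^{1/q},&p\le\varphi,\\[4pt]\big(K/n^{p^2-1}\big)^{\frac1{2p^2-1}},&p\ge\varphi.\end{cases}$$

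*Every attainable $\alpha_p$ is at least $r/100$, and $Cr\log^3T$ is attainable.*

In particular, the optimal guarantee under unknown finite variance is

$$\widetilde\Theta\Big(\sqrt v\,\Big[K^{1/3}T^{2/3}+\min\big\{(K\Upsilon)^{1/3}T^{2/3},\ \Upsilon^{3/7}(KT)^{4/7}\big\}\Big]\Big).$$

For $p\le\varphi$, the worst instance hides the heavy tail among the arms, and $r_1$ exceeds $n^{-1/q}$ by the factor $K^{1/(pq)}$. For $p>\varphi$, it pays to hide the tail in time as well, and the loss becomes polynomial in $T/\Upsilon$.

**Unknown Moment Bound and Exponent.** The same threshold governs adaptation to $\epsilon$. Put $\kappa(p)=\frac{p^2-1}{2p^2-1}$.

**Corollary 4.7 (Golden-Ratio Threshold).** *Fix $K$ and $\zeta\in[1/3,1)$, let $\Upsilon=\lceil T^\zeta\rceil$, and let $T\to\infty$.*

*(i) One policy, knowing neither $v$ nor $\epsilon$, attains (1) within $O(\log^3T)$ for all $v\ge1$ and all $p\le\varphi$.*

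*(ii) For $p>\varphi$, even if $p$ is known, the optimal guarantee with unknown $v$ is $\widetilde\Theta\big(v^{1/p}\Upsilon^{\kappa(p)}T^{1-\kappa(p)}\big)$. This is polynomially larger than (1).*

*(iii) For $\varphi\le p'<p\le2$, no policy is within polylogarithmic factors of the rate of Corollary 4.6 at both $p$ and $p'$.*

## 5 Conclusions

We characterized the guarantees available without knowledge of $v$ and $\epsilon$ in HTPS bandits with reactive breakpoints. With a fixed number of arms and polynomially many breakpoints as in Corollary 4.7, neither parameter is needed up to $\epsilon=(\sqrt5-1)/2$. Beyond that value, each has a polynomial price.

Three limitations remain. The bounds differ by $O(\log^3T)$, the algorithm uses an upper bound $\Upsilon$ on the number of breakpoints, and we do not claim that (A3) is necessary when breakpoints are fixed in advance.

## A Additional Related Works

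### A.1 Unknown Tails in Stationary Bandits

Hadiji and Stoltz [8] use rare, large rewards to obtain a trade-off for bandits with unknown range. Genalti et al. [6] show that the known-parameter heavy-tailed rate cannot be attained adaptively. The closest work on unknown tails is by Genalti and Metelli [7]. They determine the stationary trade-off for an unknown moment bound and prove a pairwise lower bound across moment orders; see also [16]. We claim no novelty for (A2).

The standard argument in this literature makes the large reward so rare that it is never observed. In the argument for (A3), the learner may observe on the order of $\Upsilon$ large rewards and still learn nothing about which instance it faces.

### A.2 Non-Stationary Bandits

Heavy-tailed bandits with known moment parameters are studied under a variation budget in [12] and under abrupt changes in [5]. Variance-dependent bounds for bounded rewards, with oblivious lower bounds, appear in [14]. Parameter-free dynamic regret under heavy-tailed noise is studied for online convex optimization in [1].

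Marinov and Zimmert [11] use an adversary that responds to the learner to rule out adaptation to the *number of switches*; [13] treats the oblivious version of that question. The use of reactivity to obstruct adaptation is therefore not new. Here the number of switches is known, and the obstruction concerns the noise.

## B Proofs

### B.1 The Lower Bound

Fix $\rho\in(0,1]$ and $0<a\le1/(4K)$. Arm 1 always pays $1/2$. The other arms, called *risky*, pay either $0$ or a *jackpot* $1/\rho$.

In the stationary *twin*, every risky arm pays the jackpot with probability $a\rho$. Write $\bar{\mathbb P}$ and $\bar{\mathbb E}$ for this instance. Let $N$ be the total number of risky pulls, $J_t$ the number of jackpots observed through round $t$, and $J=J_T$.

A variable that equals $m$ with probability $\theta$, and zero otherwise, has centered $p$-th moment

$$m^p\theta(1-\theta)\big[(1-\theta)^{p-1}+\theta^{p-1}\big]\le2\theta m^p.\tag{5}$$

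**Lemma B.1 (Exact Imitation).** *There is an instance in $\mathcal B(2\rho^{1-p},p)$ on which every policy has*

$$R\ge\frac{3Ka}{16}\Big(T\,\bar{\mathbb P}(2J<\Upsilon)-\bar{\mathbb E}N\Big).$$

*Proof.* **Step 1 (The process).** Each risky arm is hot or cold. A cold arm pays $0$. A hot arm pays the jackpot with probability $\rho$, so its mean is $1$. Initially the risky arms are independently hot with probability $a$. Only the arm just pulled can change state, as follows.

- After a jackpot, its state is redrawn and is hot with probability $a$.
- After a zero from a cold arm, it turns hot with probability $a\rho$.
- After a zero from a hot arm, it stays hot.

For now, we ignore the limit on breakpoints.

**Step 2 (The observations have the twin's law).** We show by induction that, given the past observations and the policy's random seed, the risky arms are independently hot with probability $a$. A pull of arm 1 changes nothing. For a pull of a risky arm, the induction hypothesis gives the conditional probabilities

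$$\mathbb P(\text{jackpot})=a\rho,\qquad\mathbb P(\text{jackpot, then hot})=a\rho\cdot a,\qquad\mathbb P(\text{zero, then cold})=(1-a\rho)(1-a).$$

So the new state is independent of the reward and is hot with probability $a$. The other states are untouched and independent of both. This completes the induction. It also shows that each reward has the same conditional law as in the twin.

**Step 3 (Counting breakpoints).** Let $H_t$ be the number of hot arms in round $t$. An arm turns cold only after a jackpot, and the two kinds of transition alternate on each arm. Hence there are at most $2J_{t-1}+H_t$ breakpoints through round $t$.

Define the instance by freezing all states after the $\Upsilon$-th change. By (5), it belongs to $\mathcal B(2\rho^{1-p},p)$. Couple it with the unfrozen process, and consider for the latter the event

$$\{I_t=1,\ \ 2J_{t-1}<\Upsilon,\ \ H_t=1\}.$$

On this event the two processes agree through round $t$, and that round costs $1/2$. By Step 2, the event has probability

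$$(K-1)a(1-a)^{K-2}\ \bar{\mathbb P}(I_t=1,\,2J_{t-1}<\Upsilon)\ \ge\ \frac{3Ka}8\Big(\bar{\mathbb P}(2J<\Upsilon)-\bar{\mathbb P}(I_t\ne1)\Big).$$

Summing over $t$ proves the lemma. ∎

**Proof of Theorem 2.4.** Take a policy attaining $\alpha/100$. Fix $p\in\mathcal P$ with $\alpha_p\le1$, and fix $1\le y\le\alpha_p^{1-q}$, so that $\alpha_py^{p-1}\le1$. Choose

$$\rho=y^{-p},\qquad a=\frac{\alpha_py^{p-1}}{4K},\qquad\text{so that}\qquad a\rho=\frac{\alpha_p}{4Ky}.$$

**Step 1 (The twin limits exploration).** For $p'\in\mathcal P$, let

$$m_{p'}=\max\Big\{1,\ y^p\Big(\frac{\alpha_p}{Ky}\Big)^{1/p'}\Big\}.$$

By (5), the twin belongs to $\mathcal B(m_{p'}^{p'},p')$. Each risky pull costs $1/2-a\ge1/4$ there, so

$$\bar{\mathbb E}N\le\alpha_{p'}m_{p'}T/25.\tag{6}$$

Since $\alpha_p/y\le y^{-p}$, we have $m_p\le y^{p-1}$. Taking $p'=p$ therefore gives $\bar{\mathbb E}N\le T/25$.

**Step 2 (The reactive instance forces exploration).** The instance of Lemma B.1 has $v^{1/p}\le2y^{p-1}$. Comparing the lemma with the policy's guarantee gives

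$$\frac3{64}\,\alpha_py^{p-1}T\Big(\bar{\mathbb P}(2J<\Upsilon)-\frac1{25}\Big)\le\frac1{50}\,\alpha_py^{p-1}T .$$

Hence $\bar{\mathbb P}(2J\ge\Upsilon)>1/2$, and $\bar{\mathbb E}J\ge\Upsilon/4$. As $\bar{\mathbb E}J=a\rho\,\bar{\mathbb E}N$, we get

$$\bar{\mathbb E}N\ge\frac{Ty}{n\alpha_p}.\tag{7}$$

**Step 3 (The three conditions).** Equations (6) and (7) give $n\alpha_p\alpha_{p'}m_{p'}/y\ge1$, which is (A3).

Now take $y=\alpha_p^{1-q}$. Then (7) and $N\le T$ give (A1).

For (A2), let $\mathbb E^0$ refer to the instance in which all risky arms always pay zero. It belongs to $\mathcal B(1,p')$, so $\mathbb E^0N\le\alpha_{p'}T/50$. A history without jackpots has likelihood ratio $(1-a\rho)^N$ between the twin and this instance. Therefore

$$\frac12<\bar{\mathbb P}(J\ge1)=1-\mathbb E^0(1-a\rho)^N\le a\rho\,\mathbb E^0N\le\frac{\alpha_p^q\alpha_{p'}T}{200K},$$

which gives (A2).

It remains to consider $\alpha_p>1$. Then (A1) is immediate and (A3) is vacuous. Condition (A2) follows from (A1) for $p'$, because $\alpha_{p'}\ge1/n\ge K/T$. ∎

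### B.2 The Revealed Scale

From now on, $\mathbb E_t$ conditions on the past and on $\boldsymbol\nu_t$. A quantity is *predictable* if it is determined by this information.

**Proof of Lemma 4.2.** (i) We have

$$\mathbb E_t\big[|X_t|^p(1+u_t^{-1})\big]\le\sigma^p\sum_i(x_{t,i}+1/K)=2\sigma^p.$$

By Jensen's inequality, the second entry of $S_T(p)$ has expectation at most $2\sigma$.

For the third entry, fix $z\ge2$, an arm, and $m$ consecutive pull indices. Fix $\ell$ of these indices. By Markov's inequality and successive conditioning, the probability that all $\ell$ pulls occur and exceed $z\sigma m^{1/p}$ in absolute value is at most $(z^pm)^{-\ell}$.

There are at most $m^\ell$ such subsets per window, and at most $KT^2\le2^\ell$ windows. So the third entry exceeds $z\sigma$ with probability at most $(2/z)^\ell\le4/z^2$, and its expectation is at most $4\sigma$. Adding the three entries proves (i).

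(ii) The first claim follows from $\mathbf 1\{|X|>h\}\le(|X|/h)^{p'}$.

For the second, suppose a window of length at most $1/\psi$ contained $\ell$ exceedances of $h$. Then $S_t(p')>\psi^{1/p'}h$, a contradiction. The $N$ pulls split into at most $1+2\psi N$ blocks of length at most $\lfloor1/\psi\rfloor$, because $\lfloor1/\psi\rfloor\ge1/(2\psi)$. Each block has at most $\ell-1$ exceedances. ∎

### B.3 The Upper Bounds

Let $i_t^*$ be the optimal arm of smallest index. It is predictable and constant on each epoch. A star marks quantities of this arm, as in $u_t^*$ and $M_t^*$. For active rounds, put

$$M_t=M_{t,I_t},\qquad c_t=c(X_t,M_t),\qquad B_t=\mathbb E_{X\sim\nu_t^*}(|X|-M_t^*)_+ .$$

**Lemma B.2 (Regret Decomposition).** *For any predictable, nondecreasing budgets $b_t\ge n^{-1/2}$, steps 2–4 of Algorithm 1 give*

$$R\le\mathbb E\Big[\,9\Lambda Tb_T+5\sum_{t\text{ active}}c_t+\sum_{t\text{ active}}\Big(B_t-\frac{\Lambda b_t}{u_t^*}\Big)\Big].\tag{8}$$

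*Proof.* An inactive round costs at most $1\le\Lambda b_t$. The active rounds form an initial interval. On it, $w_{t,i}\le2x_{t,i}$ and $u_{t,i}\ge b_t$. Thus the bonus satisfies

$$\frac\Lambda{Knu_{t,i}}\le\frac{\Lambda}{nb_t}\le\Lambda b_t\le1,$$

so $z_{t,i}\le2$ and (4) applies.

Put $\lambda_t=Knb_t=Tb_t/\Upsilon$. Then $M_{t,i}=\lambda_tx_{t,i}$ and

$$\lambda_tz_{t,i}=\mathbf 1\{I_t=i\}\frac{[X_t]_{M_{t,i}}}{x_{t,i}}+\frac{\Lambda b_t}{u_{t,i}}.$$

The first term has conditional expectation equal to the clipped mean of arm $i$. Also $\sum_ix_{t,i}/u_{t,i}=1$ and $\langle w_t-x_t,\mu_t\rangle\le b_t$. It follows that

$$\mu_t^*-\langle x_t,\mu_t\rangle\le\mathbb E_t\Big[\lambda_t\big(z_t^*-\langle w_t,z_t\rangle\big)+2(|X_t|-M_t)_+\Big]+B_t-\frac{\Lambda b_t}{u_t^*}+3\Lambda b_t.\tag{9}$$

We bound the first term by (4). Since the bonus is at most $1$, the quadratic part satisfies

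$$\frac54\lambda_t\sum_jw_{t,j}z_{t,j}^2\le5\,\frac{[X_t]_{M_t}^2}{M_t}+5\Lambda b_t .$$

For the logarithmic part, note that $\log(1/w_{t,i})\in[0,\log(KT)]$ and that $\lambda_t$ is nondecreasing. Summation by parts bounds $\sum_t\lambda_t\log(w_{t+1,i}/w_{t,i})$ over any interval of active rounds by $\lambda_T\log(KT)$. There are at most $2\Upsilon$ epochs. So on every path, the first two terms on the right of (4) contribute at most

$$2\Upsilon\lambda_T\log(KT)+2\lambda_T\le\Lambda Tb_T.$$

Summing (9) and adding the inactive rounds gives (8). ∎

**Proof of Proposition 4.5.** For $b=\sigma n^{-1/q}$ we have $b\ge n^{-1/2}$ and $\sigma^p(nbu)^{1-p}=bu^{1-p}\le b(1+1/u)$. By (2), $B_t\le b(1+1/u_t^*)$ and $\mathbb E_tc_t\le2b$. Hence (8) gives $R=O(\Lambda Tb)$. ∎

**Proof of Theorem 4.4.** Fix an instance in $\mathcal B(v,p)$ with $p\in\mathcal P$. Steps 1 and 2 handle the first two terms of (8), and Steps 3–5 handle the last.

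**Step 1 (The budget).** Define $b_{T+1}$ by the same rule as the other budgets. The budgets are nondecreasing, and (A1) gives $b_t\ge n^{-1/2}$. Since $b_{T+1}\le2\alpha_pS_T(p)$, Lemma 4.2(i) yields

$$\mathbb E\,b_{T+1}\le14\,\alpha_p\sigma.\tag{10}$$

Every $t\le T+1$ has a *witness*, meaning an exponent $p'\in\mathcal P$ with

$$1\le S_{t-1}(p')\le b_t/\alpha_{p'}.\tag{11}$$

For all $p'\in\mathcal P$ and $b,u>0$, we also have

$$(b/\alpha_{p'})^{p'}(nb)^{1-p'}\le b,\qquad u^{1-p'}\le1+1/u,\tag{12}$$

where the first inequality is (A1).

**Step 2 (The cost of the observed rewards).** Consider the active rounds with $b_t=b$. Let $\tau$ be the last of them, with witness $p'$. By (2), (11) and (12), the earlier ones contribute

$$\sum_{t<\tau:\ b_t=b}c_t\le(nb)^{1-p'}\,T\,S_{\tau-1}(p')^{p'}\le Tb.$$

Let $p''$ be a witness for $\tau+1$. By (A1), $\alpha_{p''}\ge T^{1/p''-1}$, so

$$c_\tau\le|X_\tau|\le T^{1/p''}S_\tau(p'')\le Tb_{\tau+1}.$$

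Summing over the powers of two $b$ gives

$$\sum_{t\text{ active}}c_t\le5Tb_{T+1}.\tag{13}$$

**Step 3 (The bias not covered by the bonus).** Let $F_t(y)=\nu_t^*(|X|>\sigma y)\le y^{-p}$. Then

$$B_t=\sigma\int_{M_t^*/\sigma}^\infty F_t(y)\,dy.$$

The ranges $y<1/T$ and $y>T$ contribute at most $\sigma/T$ and $\sigma T^{1-p}$, the latter by (2). Both are at most $\alpha_p\sigma$, because $\alpha_p\ge T^{-1/q}$.

Call an active round *$y$-exposed* if

$$\sigma y\ge M_t^*\qquad\text{and}\qquad\sigma yF_t(y)>4\ell b_t(1+1/u_t^*).\tag{14}$$

Let $G(y,b)$ be the set of $y$-exposed rounds with $b_t=b$, and put

$$Q(y,b)=\frac yT\ \mathbb E\sum_{t\in G(y,b)}F_t(y).$$

Since $\int_{1/T}^Tdy/y\le\ell$, the levels in $[1/T,T]$ at which round $t$ is not exposed contribute at most $\Lambda b_t(1+1/u_t^*)$ to $B_t$. Hence

$$\mathbb E\sum_{t\text{ active}}\Big(B_t-\frac{\Lambda b_t}{u_t^*}\Big)\le2\alpha_p\sigma T+\Lambda T\,\mathbb Eb_T+\sigma T\sum_b\int_{1/T}^TQ(y,b)\,\frac{dy}y.\tag{15}$$

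Here $b$ ranges over the powers of two in $(\inf_{p'}\alpha_{p'},1/\Lambda]$. There are at most $\ell$ of them.

**Step 4 (Three bounds on $Q$).** Fix $y$ and $b$, and define the deterministic numbers

$$\psi=\sup\Big\{\Big(\frac b{\alpha_{p'}\sigma y}\Big)^{p'}:\ p'\in\mathcal P,\ \alpha_{p'}\le b\Big\},\qquad\underline u=\max\Big\{b,\ \frac{by^{p-1}}\sigma\Big\}.$$

Let $t\in G(y,b)$. The inequality $\sigma y\ge nbu_t^*$ and (12) give $\sigma y\psi\le b(1+1/u_t^*)$. Combining this with (14), and using $F_t(y)\le y^{-p}$ and $u_t^*\ge b$, we obtain

$$F_t(y)>4\ell\psi,\qquad u_t^*\ge\underline u.\tag{16}$$

If $\psi\ge1$, then $G(y,b)$ is empty, so we may assume $\psi<1$. By (11), whenever $b_\tau=b$, Lemma 4.2(ii) applies at time $\tau-1$ with $h=\sigma y$ and this $\psi$. We claim that

$$Q(y,b)\le\min\Big\{y^{1-p},\ \ Ky\psi+\frac{Ky}{bT},\ \ \frac{4\ell y}{n\underline u}\Big\}.\tag{17}$$

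The first bound follows from $F_t(y)\le y^{-p}$.

For the second, apply Lemma 4.2(ii) just before the last round with budget $b$, and bound that round separately. On every path,

$$\sum_{t:\ b_t=b}\frac{\mathbf 1\{|X_t|>\sigma y\}}{u_t}\le T\psi+\frac1b .$$

Each summand has conditional expectation at least $F_t(y)/K$. Taking expectations gives the second bound.

For the third, call round $t$ *marked* if $b_t=b$ and $F_t(y)>4\ell\psi$. This event is predictable, and all rounds of $G(y,b)$ are marked. Let $N'$ count the marked rounds with $I_t=i_t^*$. Let $Z$ count those among them with $|X_t|>\sigma y$.

Within an epoch, $F_t(y)$ and $i_t^*$ are constant, so the marked rounds form an interval. Apply Lemma 4.2(ii) just before the last round of each such interval, and add one for that round. Summing over at most $2\Upsilon$ epochs gives, on every path,

$$Z\le2\ell\Upsilon+2\ell\psi N' .$$

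On the other hand,

$$\mathbb EZ=\mathbb E\sum_{t\text{ marked}}x_t^*F_t(y)\ge4\ell\psi\,\mathbb EN'.$$

Together these give $\mathbb EZ\le4\ell\Upsilon$. By (16), $x_t^*\ge\underline u/K$ on $G(y,b)$. Therefore $Q(y,b)\le Ky\,\mathbb EZ/(T\underline u)\le4\ell y/(n\underline u)$, which proves (17).

**Step 5 (Using admissibility).** We show that $Q(y,b)\le4\ell\alpha_p$.

If $y>\alpha_p^{1-q}$, the first bound in (17) is less than $\alpha_p$. If $y<1$, the third is at most $4\ell/(nb)\le4\ell n^{-1/2}\le4\ell\alpha_p$.

Now let $1\le y\le\alpha_p^{1-q}$. Some $\alpha_{p'}$ is at most $b$, so (A2) gives $Ky/(bT)\le\alpha_p^qy\le\alpha_p$. If also $Ky\psi\le\alpha_p$, the second bound in (17) is at most $2\alpha_p$.

Otherwise, the definition of $\psi$ provides $p'\in\mathcal P$ with

$$b\ge\alpha_{p'}\qquad\text{and}\qquad\frac b\sigma>\alpha_{p'}\,y\Big(\frac{\alpha_p}{Ky}\Big)^{1/p'} .$$

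Then (A3) gives

$$\underline u\ge\alpha_{p'}\max\Big\{1,\ y^p\Big(\frac{\alpha_p}{Ky}\Big)^{1/p'}\Big\}\ge\frac y{n\alpha_p},$$

and the third bound in (17) is at most $4\ell\alpha_p$.

Finally, insert (10), (13) and (15) into (8):

$$R\le\big[14(10\Lambda+25)+2+4\ell^3\big]\alpha_p\sigma T=O(\log^3T)\,\alpha_pv^{1/p}T.\qquad∎$$

### B.4 The Explicit Rates

**Proof of Corollary 4.6.** By Theorems 2.4 and 4.4, it suffices to show that a number $\alpha$ is admissible exactly when $\alpha\ge r$. Every $\alpha>1$ is admissible and $r\le1$, so let $\alpha\le1$. Condition (A3) says that $n\alpha^2f(y)\ge1$ on $[1,\bar y]$, where

$$\bar y=\alpha^{1-q},\qquad f(y)=\max\big\{y^{-1},\ (\alpha/K)^{1/p}y^{(p^2-p-1)/p}\big\}.$$

If $p\le\varphi$, then $f$ is nonincreasing. Its minimum is at $\bar y$, and (A3) becomes

$$\max\{n\alpha^{q+1},\ n\alpha^qK^{-1/p}\}\ge1.$$

If $p>\varphi$, the second branch of $f$ increases and crosses the first at $y_0=(K/\alpha)^{1/(p^2-1)}\ge1$. The minimum of $f$ is $1/\min\{y_0,\bar y\}$, and (A3) becomes

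$$n\alpha^{q+1}\ge1\qquad\text{or}\qquad n^{p^2-1}\alpha^{2p^2-1}\ge K.$$

In both cases, (A3) is equivalent to $\alpha\ge\min\{n^{-1/(q+1)},r_1\}$. This implies (A1), since $\kappa(p)\le1/q$ for $p\ge\varphi$. Condition (A2) is $\alpha\ge(K/T)^{1/(q+1)}$. ∎

**Proof of Corollary 4.7.** Since $\Upsilon^3\ge T$, we have $\Upsilon\ge\sqrt n$. Hence $K/T=1/(n\Upsilon)\le n^{-3/2}$.

(i) Take $\mathcal P=(1,\varphi]$ and $\alpha_p=(K/n)^{1/q}\le\sqrt K\,n^{-1/q}$. Condition (A1) is clear, and (A2) holds because $\alpha_p^q\alpha_{p'}\ge n^{-3/2}$.

In (A3), the exponent satisfies $p-1-1/p'\le\varphi-1-1/\varphi=0$. It therefore suffices to check $y=\alpha_p^{1-q}$. There the second branch gives

$$n\,\alpha_{p'}(\alpha_p^q/K)^{1/p'}=n^{1/q'}\alpha_{p'}\ge1 .$$

The profile is admissible, and Theorem 4.4 applies.

(ii) We have $(K/T)^{1/(q+1)}\le n^{-3/(2q+2)}\le n^{-1/q}$. For $p\ge\varphi$, we also have $1/(q+1)\le\kappa(p)\le1/q$, and the last inequality is strict when $p>\varphi$. So for fixed $K$, Corollary 4.6 gives $r\asymp n^{-\kappa(p)}$.

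(iii) Suppose such a policy exists. By Theorem 2.4, there is an admissible pair with $\alpha_p=\widetilde O(n^{-\kappa(p)})$ and $\alpha_{p'}=\widetilde O(n^{-\kappa(p')})$.

For large $T$, the point $y=\alpha_p^{-1/(pp'-1)}$ lies in the range of (A3), and the maximum there equals $1/y$. Hence $n\,\alpha_{p'}\,\alpha_p^{pp'/(pp'-1)}\ge1$. Comparing exponents of $n$ gives

$$\kappa(p)\le\big(1-\kappa(p')\big)\Big(1-\frac1{pp'}\Big).$$

With $s=1/p$ and $s'=1/p'$, this reads $\frac{1-s^2}{2-s^2}\le\frac{1-ss'}{2-s'^2}$, or equivalently

$$(s'-s)\big(s'(1-s^2)-s\big)\ge0.$$

But $s'>s\ge1/2$ and $s'(1-s^2)\le3/(4\varphi)<1/2$, so the product is negative. This is a contradiction. ∎
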